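# UNIFORM CONVERGENCE OF AN IMPLICIT FILTER THAT SAMPLES THE NOISE ONLY ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit filter of Bao, Cao and Han predicts a density at $N$ grid nodes by solving the state equation backward for $M$ noise samples. Their theorem gives weak convergence, at a fixed time and for fixed observations, as first $N$ and then $M$ tend to infinity. We study a version in which each node has its own samples, drawn once and reused at every step. The state equation is autonomous and invertible, its Jacobian is bounded above and below, and its transition density is continuous and positive on the computational cube. Suppose that the likelihoods are continuous and uniformly bounded above and below, and that $M$ and $N$ exceed fixed constants. We prove that, with probability at least $1-N^{-2}$, the total variation error is at most of order $M^{-1/2}$ plus the interpolation error, simultaneously for all times and all observation records. For equicontinuous likelihoods, the expected supremum of the weak error over times and records tends to zero as $N\to\infty$ with $M$ fixed. Under Sobolev regularity its Monte Carlo part is $O((MN)^{-1/2})$. An example shows that both Monte Carlo rates are attained.

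## 1. Introduction

A numerical filter tracks the conditional law of a hidden state as noisy measurements arrive. For linear Gaussian models this law is given by the Kalman filter. For nonlinear models it is usually represented either by random particles [10] or by its values on a grid [11, 15].

The implicit filter of Bao, Cao and Han [1] combines the two ideas. It stores the density at $N$ nodes and predicts it by solving the state equation backward from each node, for $M$ samples of the noise. The main result of [1], Theorem 2 there, concerns a compact region with continuous positive kernels. It states that the computed posterior $\rho_{t|t}$ and the exact posterior $p_{t|t}$ satisfy

$$\lim_{M\to\infty}\lim_{N\to\infty}\rho_{t|t}=p_{t|t}\quad\text{weakly},\tag{1.1}$$

for a fixed time and a fixed observation record. A meshfree version was proposed in [2]. Lyu and Bao [14] analyzed the related kernel learning backward SDE filter, which draws new samples at every point and step. Their global convergence result requires a further condition on the likelihood.

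More is known for particle filters. Estimates uniform in time go back to Del Moral and Guionnet [6] and Le Gland and Oudjane [13], and the Monte Carlo rate was recently obtained for a class of noncompact models [5]. The closest results to ours are those of Sen and Thiery [16], who build on [17]. They show that a bounded number of neighbours per particle can suffice for the uniform Monte Carlo rate.

These particle estimates bound the expected error at each time, for a given record, and the algorithms need new random numbers at every step. They do not prevent large errors during a long run, and the bounds on the maximal error reviewed in [5, Section 1.1] grow with the horizon. Grid filters with precomputed transition weights [11, 15] use no randomness while running, but in general they need $N^2$ weights.

We show that a single draw of $M$ samples per node, which gives $O(MN)$ weights, serves for all times and all records. We assume an autonomous invertible state equation with Jacobian bounded above and below, and continuous positive kernels on a cube. Let $\Gamma$ bound the ratio of the maximum to the minimum of each likelihood, and let $b$ bound the interpolation errors of the exact posteriors. For $N$ above a constant and $M$ above a constant multiple of $\Gamma^4$, we prove the following.

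(i) With probability at least $1-N^{-2}$,
$$\sup_{\text{records}}\ \sup_{t\ge0}\ \|\rho_{t|t}-p_{t|t}\|_{L^1}\le C\big(\Gamma^2M^{-1/2}+b\big).$$
There is no factor $\log N$ and no relation between $M$ and $N$. On the same event, an explicit bound holds for every sequence of continuous positive likelihoods, even if their ratios are unbounded (Theorem 2).

(ii) For equicontinuous likelihoods, the outer limit in (1.1) is unnecessary. With $M$ fixed, the expected supremum of the weak error over times and records tends to zero. Under Sobolev regularity of order greater than half the dimension, and for $M$ above a possibly larger constant, it is $O((MN)^{-1/2}+b+N^{-2})$ (Theorem 3).

Our sampling rule differs from that of [1], where the samples are common to all nodes and renewed at every step. For that rule, with a reset safeguard and possibly time-dependent dynamics, Theorem 4 gives the rate in (i) for the expected error, uniformly in time. Example 1 shows that (i) itself fails for that rule.

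The main difficulty is that the prediction matrix is very sparse. For fixed $M$ and large $N$, a few nodes receive unusually many backward solutions, and this spoils concentration in the operator norm. The known remedy is to delete or reweight such vertices [8, 12], which would change the algorithm and could bias it. We construct a weighted norm in which the unaltered matrix concentrates (Theorem 1). The weight is diagonal, so it commutes with every Bayes update.

Several ingredients come from other fields. Diagonal scaling is a standard device in robust control [7]. The edge count in Lemma 2 follows [8, 9], and the splitting into sparse rows and sparse columns follows [12]. Counting walks in neighbourhoods with few cycles is familiar from [3]. The telescoping argument of Lemma 4 is that of [4, 6].

Section 2 describes the algorithm, Section 3 contains the convergence analysis, and Section 4 gives examples.

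## 2. Methodology and the implicit filter with stored samples

The state $X_t\in\mathbb R^d$ and the observation $Y_t$ satisfy

$$X_{t+1}=f(X_t,W_t),\qquad Y_t=G_t(X_t)+Z_t,$$

where the noises are independent and the $W_t$ are copies of a random vector $W$. The observations enter only through the likelihoods $g_t(x)=p(y_t\mid x)$. We therefore call the sequence $(g_t)_{t\ge0}$ a *record*. If nothing is observed at time $t$, then $g_t=1$.

### 2.1. Bayesian optimal filter

Let $q(x,\cdot)$ be the density of $f(x,W)$. As in [1], the target is the filter on a compact region, here $B=[0,1]^d$. It starts from a prior $p_{0|-1}=p_0$ and is defined by

$$p_{t|t}\propto g_t\,p_{t|t-1},\qquad p_{t+1|t}(u)\propto\int_Bq(x,u)\,p_{t|t}(x)\,dx,\tag{2.1}$$

with all densities normalized on $B$.

### 2.2. An inverse algorithm with one draw

Let $\psi(\cdot,w)$ be the inverse of $f(\cdot,w)$, and let $J(u,w)=|\det D_u\psi(u,w)|$. For a function $h$ vanishing outside $B$, prediction rests on the identity

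$$\int_Bq(x,u)h(x)\,dx=\mathbb E\big[J(u,W)\,h(\psi(u,W))\big],\qquad u\in B,\tag{2.2}$$

which is justified in Lemma 1.

Formula (2.11) of [1] has no factor $J$. A constant Jacobian cancels on normalization, but in general the factor is needed. For instance, if $f(x,w)=F(x)+w$, omitting it replaces $q(x,u)$ by $q(x,u)|\det DF(x)|$. We read (1.1) with this factor restored.

Let $u_1,\dots,u_N$ be a uniform grid on $B$ that includes the corners. Let $\phi_k$ be the multilinear hat functions, extended by zero outside $B$, and put $Tv=\sum_kv_k\phi_k$. We identify a continuous function with its vector of nodal values when it is used as a vector. Vectors are multiplied componentwise.

1. Draw independent copies $w^{ij}$ of $W$, for $1\le i\le N$ and $1\le j\le M$.
2. Solve $f(x^{ij},w^{ij})=u_i$ and store the matrix
$$A_{ik}=\frac1M\sum_{j=1}^MJ(u_i,w^{ij})\,\phi_k(x^{ij}).\tag{2.3}$$
3. Set $v_0=p_0$ and, as the observations arrive, compute
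$$\rho_{t|t}=\frac{T(g_tv_t)}{\int_BT(g_tv_t)},\qquad v_{t+1}=A(g_tv_t).\tag{2.4}$$

The likelihood is thus applied at the nodes, before interpolation. If the denominator vanishes, we output the uniform density. Steps 1 and 2 are performed once and do not involve the sensor. Each row of $A$ has at most $2^dM$ nonzero entries, so a time step costs $O(MN)$ operations.

## 3. Uniform convergence

We work under two assumptions.

**(A1)** The map $f$ is measurable, and each $f(\cdot,w)$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Moreover $0<J_-\le J(u,w)\le J_+<\infty$ for $u\in B$ and all $w$.

**(A2)** The density $q$ is continuous on $\mathbb R^d\times\mathbb R^d$, with $0<q_-\le q\le q_+$ on $B\times B$. The prior $p_0$ is a continuous density on $B$. Each $g_t$ is continuous and positive on $B$.

Multiplying a likelihood by a constant changes neither filter, so we take $\min_Bg_t=1$. Put

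$$\Gamma_t=\max_Bg_t,\qquad b_t=\|Tp_{t|t}-p_{t|t}\|_{L^1(B)},\qquad \tau=1-\frac{q_-}{2q_+}.$$

**Definition 1.** A family $\mathcal G$ of likelihoods, so normalized, is *admissible* if it is bounded and equicontinuous. We then write $\Gamma=\sup_{g\in\mathcal G}\|g\|_\infty$, and $b(N)$ for the supremum of $b_t$ over all times and all records with entries in $\mathcal G$.

By (2.1), the posteriors generated by an admissible family are equicontinuous, so $b(N)\to0$. If $\mathcal G$, $p_0$ and the functions $q(x,\cdot)$, $x\in B$, are bounded in $C^2(B)$, then so are the posteriors, and $b(N)=O(N^{-2/d})$.

Let $\kappa=2^d$ and $m_k=\int\phi_k$. Then $\sum_km_k=1$ and $(\kappa N)^{-1}\le m_k\le\kappa/N$. For a vector $v$ and a weight vector $V\ge1$, define

$$\langle v\rangle=\sum_km_kv_k,\qquad \|v\|_1=\langle|v|\rangle,\qquad \|v\|_2=\langle v^2\rangle^{1/2},\qquad\|v\|_V=\langle Vv^2\rangle^{1/2}.$$

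Thus $\|v\|_1\le\|v\|_2\le\|v\|_V$. For a function $h$, put $(\Pi h)_k=m_k^{-1}\int h\phi_k$, so that $\int h\,Tv=\langle v\,\Pi h\rangle$. Finally let

$$\bar A=\mathbb EA,\qquad R=A-\bar A.$$

Unless stated otherwise, constants depend only on $d,J_\pm,q_\pm$ and $p_0$. Throughout this section $M\ge M_0$ and $N\ge N_0$, where $M_0,N_0$ are sufficiently large constants of this kind. In particular $\langle p_0\rangle\ge1/2$.

We say that the sample $(i,j)$ *hits* node $k$ if $\phi_k(x^{ij})>0$. A sample hits at most $\kappa$ nodes. Let $n_{ik}$ be the number of samples of node $i$ that hit $k$. Then $A_{ik}\le J_+n_{ik}/M$, and the row sums of $A$ are at most $J_+$.

**Lemma 1.** *Identity (2.2) holds for all bounded measurable $h$ vanishing outside $B$. Consequently*

$$(\bar Av)_i=\langle q^iv\rangle,\qquad\text{where } q^i=\Pi q(\cdot,u_i)\in[q_-,q_+]^N.$$

*A given sample hits a given node with probability at most $a/N$, for a constant $a\ge1$.*

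*Proof.* Let $h\in C_c(\mathbb R^d)$. Integrating against a test function and substituting $u=f(x,W)$ shows that $\mathbb E[J(u,W)h(\psi(u,W))]=\int q(x,u)h(x)\,dx$ for almost every $u$. Both sides are continuous on $B$ by dominated convergence, so they agree on all of $B$. For each $u\in B$ the two sides therefore define the same measure, which gives (2.2).

Taking $h=Tv$ gives the formula for $\bar A$. The set $\{\phi_k>0\}$ has volume at most $4^d/N$. Taking its indicator for $h$ bounds the hitting probability by $4^dq_+/(J_-N)$. ∎

**Lemma 2.** *With probability at least $1-e^{-N}-N^{-3}$, both of the following hold.*

*(a) $\|Rv\|_2\le CM^{-1/2}\|v\|_\infty$ for every $v$.*

*(b) For every set $K$ of at most $N/\sqrt M$ nodes, the restriction of $A$ to the columns in $K$ is a sum $A'+A''$ of nonnegative matrices. The row sums of $A'$ and the column sums of $A''$ are at most $CM^{-1/2}$.*

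*Proof.* (a) Fix $v\in\{-1,1\}^N$. The entries $(Rv)_i$ are independent. Each is an average of $M$ independent centred variables bounded by $2J_+$. Hoeffding's inequality gives $\mathbb E\exp(cM(Rv)_i^2)\le2$ for some $c>0$. Hence

$$\mathbb P\Big(cM\sum_i(Rv)_i^2>3N\Big)\le2^Ne^{-3N}.$$

A union bound over the $2^N$ sign vectors leaves a failure probability of at most $e^{-N}$. Convexity extends the estimate to $[-1,1]^N$.

(b) Take nonempty sets $I,K$ of nodes with $|K|\le N/\sqrt M$. Let $m$ be the larger and $l$ the smaller of their sizes. The number $S$ of samples of nodes in $I$ that hit $K$ is a sum of independent indicators, with mean at most $aMml/N$. Chernoff's bound, with $x=e^2a\sqrt M\,m$, gives

$$\mathbb P(S\ge x)\le\Big(\frac{\sqrt M\,l}{eN}\Big)^x\le\Big(\frac{eN}{l}\Big)^{-7m}.$$

For the second inequality, put $L=\log(eN/(\sqrt Ml))\ge1$ and note that $\sqrt M\,L\ge L+\log\sqrt M=\log(eN/l)$.

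There are at most $(eN/m)^{2m}$ pairs of sets of the given sizes, and $(eN/m)^m\ge N$. Sum over these pairs and over the at most $N^2$ choices of sizes. With probability at least $1-N^{-3}$, all such sets satisfy

$$\sum_{i\in I,\,k\in K}n_{ik}\le C\sqrt M\,(|I|+|K|).$$

Now fix $K$. Consider the bipartite multigraph between all rows and the columns in $K$, with multiplicities $n_{ik}$. Each of its nonempty subgraphs has a vertex of degree at most $2C\sqrt M$. Remove such vertices one at a time. When a row is removed, assign its remaining entries to $A'$. When a column is removed, assign its remaining entries to $A''$. The bound $A_{ik}\le J_+n_{ik}/M$ gives (b). ∎

The next lemma constructs a weight that compensates for the nodes that are hit too often.

**Lemma 3.** *With probability at least $1-2N^{-3}$ there is a vector $V\ge1$ such that, for all $i,k$,*

$$\sum_ln_{lk}V_l\le CMV_k,\qquad V_i\le CV_k\ \text{ if }n_{ik}>0,\qquad\langle V\mathbf 1_{\{V>2\}}\rangle\le Ce^{-M}.\tag{3.1}$$

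*Proof.* Form a directed multigraph with one arc $k\to i$ for each sample of $i$ that hits $k$. Its in-degrees are at most $\kappa M$. Denote its out-degrees by $D_k=\sum_in_{ik}$, and put $D(K)=\sum_{k\in K}D_k$. A *walk* is a sequence of consecutive arcs. A *path* is a sequence of distinct nodes, each joined to the next by an arc. A single node is a path.

*Step 1: few paths have large total degree.* Fix $m$ disjoint sequences of $n$ distinct nodes each, with union $K$. There are $M^{m(n-1)}$ ways to specify samples that would make these sequences paths. The specified samples belong to different nodes. Every sample contributes at most $1$ to $D(K)/\kappa$, and contributes nothing unless it hits $K$. By independence,

$$\mathbb E\big[e^{D(K)/\kappa};\ \text{the specified hits occur}\big]\le\Big(\frac{ea}N\Big)^{m(n-1)}\Big(1+\frac{2amn}N\Big)^{MN}.$$

There are at most $N^{mn}/m!$ unordered families of sequences. Since $eaM\le e^{aM}$, the sum of $e^{D(K)/\kappa}$ over all families of $m$ disjoint paths with $n$ nodes has expectation at most $(eN/m)^me^{3aMmn}$.

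Apply Markov's inequality with the factor $(eN/m)^{5m}\ge N^5$, and sum over $m,n\le N$. With probability at least $1-N^{-3}$, every such family satisfies

$$D(K)/\kappa\le3aMmn+6m\log(eN/m).\tag{3.2}$$

We work on this event. Define the *excess* of a path $\gamma$ with $n$ nodes as

$$\tfrac16\big(D(\gamma)/\kappa-(3a+18)Mn\big).$$

Let $\xi_k$ be the positive part of the largest excess of a path starting at $k$.

Fix $x\ge0$ and $n$. Choose a maximal disjoint family of paths with $n$ nodes and excess greater than $x$. By (3.2), its size satisfies $m\le eNe^{-3Mn-x}$. Every path of this kind meets the family, so its first node can reach the family in fewer than $n$ steps. By the bound on in-degrees, there are at most $mn(\kappa M)^n\le me^{Mn}$ such first nodes. Summing over $n\ge1$ yields

$$\#\{k:\xi_k>x\}\le Ne^{-M-x},\qquad x\ge0.\tag{3.3}$$

If $M>\log N$, then $\xi=0$. In that case $D_k\le CM$ for all $k$, and $V=1$ satisfies (3.1).

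From now on let $M\le\log N$, and put

$$\ell=\lceil(\log N)/M\rceil,\qquad U_k=e^{6\kappa\xi_k/M}.$$

By (3.3), $\xi_k\le\log N$. Also $U_k\le e^{\xi_k/2}$ once $M_0\ge12\kappa$. Integrating (3.3), we obtain

$$U_k\le e^{6\kappa\ell},\qquad\sum_{k:\,\xi_k>0}U_k\le2Ne^{-M}.\tag{3.4}$$

By the definition of $\xi_k$, every path $\gamma$ from $k$ with at most $n$ nodes satisfies

$$\prod_{l\in\gamma}\max(1,D_l/M)\le e^{D(\gamma)/M}\le C^nU_k.\tag{3.5}$$

*Step 2: few short walks join two given nodes.* Explore the graph backward from a node $i$, breadth first. Reveal, one at a time, the samples of the nodes that can reach $i$ in fewer than $\ell$ steps. Since $\ell+1\le3(\log N)/M$, the numbers of samples revealed and of nodes discovered are both at most

$$(\kappa M)^{\ell+1}\le N^{3\log(\kappa M)/M}\le N^{1/4}.$$

Call a sample exceptional if it hits a node that was discovered before it was revealed. This has conditional probability at most $aN^{-3/4}$. The probability of ten or more exceptional samples is therefore at most $(aN^{-1/2})^{10}\le N^{-4}$. With probability at least $1-N^{-3}$, this occurs for no starting node $i$.

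In an exploration, each node is hit by at most one sample that is not exceptional. On the event just described, it therefore has at most ten outgoing revealed arcs. A walk of length at most $\ell$ ending at $i$ uses only revealed arcs. Consequently,

$$\#\{\text{walks of length }n\text{ from }k\text{ to }i\}\le10^n\qquad\text{for all }i,k\text{ and }n\le\ell.\tag{3.6}$$

*Step 3: construction of the weight.* On nonnegative vectors define

$$(\mathcal Sv)_k=\frac1M\sum_in_{ik}v_i,\qquad(\mathcal Mv)_k=\max\{v_i:n_{ik}>0\},$$

where an empty maximum is zero. Both maps are monotone, positively homogeneous and countably subadditive. We claim that every word $\mathcal W=\mathcal T_1\cdots\mathcal T_n$ in the letters $\mathcal S,\mathcal M$ satisfies

$$\mathcal W1\le C_1^nU.\tag{3.7}$$

First let $n\le\ell$, and let $n_S$ be the number of letters $\mathcal S$. For each $j$ with $\mathcal T_j=\mathcal M$ and each node $l$ with $D_l>0$, prescribe one arc out of $l$ that attains the maximum in $(\mathcal M\mathcal T_{j+1}\cdots\mathcal T_n1)_l$. Then $M^{n_S}(\mathcal W1)_k$ is the number of walks of length $n$ from $k$ that use the prescribed arc at every $\mathcal M$-step. By (3.6), this is at most $10^n$ times the number of their endpoints.

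Erase the loops of such a walk. What remains is a path from $k$ to the same endpoint. It consists of the steps with indices in some set $I\subset\{1,\dots,n\}$, in their original order.

For a fixed $I$, run a random walk from $k$ through the steps in $I$. Let it use the prescribed arc at $\mathcal M$-steps and a uniformly chosen outgoing arc at $\mathcal S$-steps, and stop if there is no outgoing arc. By (3.5), it follows each of the paths in question with probability at least $(M^{n_S}C^nU_k)^{-1}$. There are thus at most $M^{n_S}C^nU_k$ such paths. Summing over the $2^n$ sets $I$ gives $(\mathcal W1)_k\le(20C)^nU_k$.

Put $C_1=20Ce^{6\kappa}$. By (3.4), words of length exactly $\ell$ satisfy $\|\mathcal W1\|_\infty\le C_1^\ell$. Write an arbitrary word as a prefix of length less than $\ell$ followed by blocks of length $\ell$. Monotonicity and homogeneity then give (3.7).

Finally set
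$$V=\sum_{\mathcal W}(4C_1)^{-|\mathcal W|}\,\mathcal W1,$$
where $|\mathcal W|$ is the length and the sum includes the empty word. By (3.7), $1\le V\le1+U$. Subadditivity gives $\mathcal SV\le4C_1V$ and $\mathcal MV\le4C_1V$, which are the first two inequalities of (3.1). The third follows from (3.4), because $V_k>2$ implies $\xi_k>0$. ∎

We can now control one prediction step for all input vectors at once.

**Theorem 1 (Local estimate).** *Assume (A1) and (A2), and let $M\ge M_0$, $N\ge N_0$. There is an event $\Omega$, determined by the samples and of probability at least $1-N^{-2}$, on which some weight $V\ge1$ with $\langle V\rangle\le C$ satisfies*

$$\|Rv\|_V\le CM^{-1/2}\|v\|_\infty,\qquad\|Rv\|_V\le CM^{-1/4}\|v\|_V\qquad\text{for all }v\in\mathbb R^N.\tag{3.8}$$

*Proof.* Let $\Omega$ be the intersection of the events of Lemmas 2 and 3. Its complement has probability at most $e^{-N}+3N^{-3}\le N^{-2}$. The bound on $\langle V\rangle$ follows from (3.1). Since $\|Rv\|_\infty\le2J_+\|v\|_\infty$,

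$$\|Rv\|_V^2\le2\|Rv\|_2^2+\langle V\mathbf 1_{\{V>2\}}\rangle\|Rv\|_\infty^2\le CM^{-1}\|v\|_\infty^2.$$

For the second estimate, let $K=\{k:v_k^2>\sqrt M\,N^{-1}\sum_lv_l^2\}$. Then $|K|\le N/\sqrt M$ and $\|v\mathbf 1_{K^c}\|_\infty\le CM^{1/4}\|v\|_V$. The first estimate gives $\|R(v\mathbf 1_{K^c})\|_V\le CM^{-1/4}\|v\|_V$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\|\bar A(v\mathbf 1_K)\|_V\le C\|v\mathbf 1_K\|_1\le CM^{-1/4}\|v\|_2.$$

It remains to bound $A(v\mathbf 1_K)=A'v+A''v$. Suppose that a nonnegative matrix $P$ has row sums at most $c_1$ and satisfies $\sum_iP_{ik}V_i\le c_2V_k$. Then

$$\sum_iV_i(Pv)_i^2\le c_1\sum_{i,k}V_iP_{ik}v_k^2\le c_1c_2\sum_kV_kv_k^2.$$

For $A'$, Lemma 2 and the first inequality of (3.1) allow $c_1=CM^{-1/2}$ and $c_2=C$. For $A''$, Lemma 2 and the second inequality of (3.1) allow $c_1=J_+$ and $c_2=CM^{-1/2}$. Since the $m_k$ are comparable, both terms have norm at most $CM^{-1/4}\|v\|_V$. ∎

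Two deterministic lemmas lead from this estimate to the global one. Let $\bar\rho_t$ be the output of (2.4) with $\bar A$ in place of $A$.

**Lemma 4.** *Let $z_0=p_0,z_1,z_2,\dots$ be nonzero nonnegative vectors. For arbitrary scalars $c_s$, put*

$$e_s=\frac{z_s-c_s\bar A(g_{s-1}z_{s-1})}{\langle g_sz_s\rangle}.$$

*For a measurable $\varphi$ with $|\varphi|\le1$, let $\mathcal H_\varphi=\{1,\varphi\}\cup\{q(\cdot,u):u\in B\}$. Then*

$$\Big|\int\varphi\,\Big(\frac{T(g_tz_t)}{\langle g_tz_t\rangle}-\bar\rho_t\Big)\Big|\le C\sum_{s=1}^t\tau^{t-s}\sup_{h\in\mathcal H_\varphi}|\langle e_sg_s\Pi h\rangle|.\tag{3.9}$$

*Moreover,*

$$\|\bar\rho_t-p_{t|t}\|_{L^1}\le C\sum_{s=0}^t\tau^{t-s}b_s.\tag{3.10}$$

*Proof.* Fix $t$. Define linear maps by $Q_t\beta=g_t\beta$ and, for $s<t$,

$$Q_s\beta=g_s\sum_im_i(Q_{s+1}\beta)_i\,q^i.$$

They satisfy $\langle z\,Q_s\beta\rangle=\langle\bar A(g_sz)\,Q_{s+1}\beta\rangle$.

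Take $\beta=\Pi\varphi$ and put $\beta_s=Q_s\beta/Q_s1$. Each entry of $\beta_s$ is an average of the entries of $\beta_{s+1}$. The averaging weights are at least $q_-/q_+$ times the common probability vector $m_i(Q_{s+1}1)_i/\langle Q_{s+1}1\rangle$. Hence $\max\beta_s-\min\beta_s\le2\tau^{t-s}$.

Let $\gamma_s=\langle z_sQ_s\beta\rangle/\langle z_sQ_s1\rangle$. The left side of (3.9) is $|\gamma_t-\gamma_0|$. Since $\langle\bar A(g_{s-1}z_{s-1})\,Q_s(\beta-\gamma_{s-1})\rangle=0$,

$$\gamma_s-\gamma_{s-1}=\frac{\langle g_sz_s\rangle}{\langle z_sQ_s1\rangle}\,\langle e_s\,Q_s(\beta-\gamma_{s-1})\rangle.$$

For $s=t$, the absolute value is at most $|\langle e_tg_t\Pi\varphi\rangle|+|\langle e_tg_t\rangle|$.

For $s<t$, the fraction is at most $1/(q_-\langle Q_{s+1}1\rangle)$. The number $\gamma_{s-1}$ is an average of entries of $\beta_{s+1}$, so the definition of $Q_s$ gives

$$|\langle e_s\,Q_s(\beta-\gamma_{s-1})\rangle|\le2\tau^{t-s-1}\langle Q_{s+1}1\rangle\max_i|\langle e_sg_sq^i\rangle|.$$

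Summing over $s$ proves (3.9).

For (3.10), take $(z_s)_i=\int q(x,u_i)p_{s-1|s-1}(x)\,dx\ge q_-$ for $s\ge1$. Then $g_sz_s$ is proportional to the nodal vector of $p_{s|s}$. Choose $c_s$ so that the subtracted vector is $\bar Ap_{s-1|s-1}$. This vector differs from $z_s$ by at most $q_+b_{s-1}$ in each entry, so $\|g_se_s\|_1\le(q_+/q_-)b_{s-1}$. Finally, the normalization of $Tp_{t|t}$ is within $2b_t$ of $p_{t|t}$ in $L^1$. Taking the supremum over $\varphi$ in (3.9) gives (3.10). ∎

Split the computed vectors as $v_t=\alpha_t+r_t$, where $\alpha_0=p_0$, $r_0=0$ and

$$\alpha_{t+1}=\bar A(g_tv_t),\qquad r_{t+1}=R(g_tv_t).$$

**Lemma 5.** *On $\Omega$, every record satisfies $\langle v_t\rangle>0$ for all $t$. The ratios $\varepsilon_t=\|r_t\|_V/\langle v_t\rangle$ satisfy, for a constant $C_0\ge1$,*

$$\varepsilon_t\le M^{-1/4}\max_{0\le s<t}\ \prod_{l=s}^{t-1}\big(C_0\Gamma_lM^{-1/4}\big),\qquad t\ge1.\tag{3.11}$$

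*If $\varepsilon_s\le1$, then $\langle v_t\rangle\ge(q_-/2)^{t-s}\langle v_s\rangle$ for all $t\ge s$.*

*Proof.* Let $L=\max(q_+/q_-,2\|p_0\|_\infty)$, so that $0\le\alpha_t\le L\langle\alpha_t\rangle$ for all $t$. Call a vector $v\ge0$ *regular* if

$$v=\alpha+r,\qquad0\le\alpha\le L\langle\alpha\rangle,\qquad\|r\|_V\le\langle v\rangle.$$

For such a vector, $\langle\alpha\rangle\le2\langle v\rangle$ and hence $\|v\|_V\le C\langle v\rangle$. By (3.8), $\|Rv\|_V\le(q_-/2)\langle v\rangle$ if $M_0$ is large. Since $\langle\bar Av\rangle\ge q_-\langle v\rangle$, it follows that

$$\langle Av\rangle\ge(q_-/2)\langle v\rangle\ge\|Rv\|_V.$$

Thus $Av=\bar Av+Rv$ is again regular.

Because $A$ is nonnegative and $g_l\ge1$, we have $v_t\ge A^{t-s}v_s$ componentwise. This proves the last assertion. It also proves positivity, since $v_0$ is regular.

Apply the first estimate in (3.8) to $g_l\alpha_l$ and the second to $g_lr_l$. Using $\langle\alpha_l\rangle\le\langle v_l\rangle+\|r_l\|_V$, we obtain

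$$\|r_{l+1}\|_V\le C\Gamma_l\big(M^{-1/2}\langle v_l\rangle+M^{-1/4}\|r_l\|_V\big).$$

Let $s$ be the last time before $t$ with $\varepsilon_s\le M^{-1/4}$. It exists because $\varepsilon_0=0$. Then

$$\|r_{s+1}\|_V\le2C\Gamma_sM^{-1/2}\langle v_s\rangle,\qquad\|r_{l+1}\|_V\le2C\Gamma_lM^{-1/4}\|r_l\|_V\quad(s<l<t).$$

Combine these inequalities and divide by $\langle v_t\rangle\ge(q_-/2)^{t-s}\langle v_s\rangle$ to get (3.11). ∎

The next theorem is the main result.

**Theorem 2 (Global convergence).** *Assume (A1) and (A2), and let $M\ge M_0$, $N\ge N_0$. On the event $\Omega$, which has probability at least $1-N^{-2}$, the following holds for every record and every $t\ge0$:*

$$\|\rho_{t|t}-p_{t|t}\|_{L^1}\le C\sum_{s=0}^t\tau^{t-s}\big(\Lambda_sM^{-1/2}+b_s\big).\tag{3.12}$$

*Here $\Lambda_0=0$ and*

$$\Lambda_s=\max_{0\le l<s}\ (C_0M^{-1/4})^{s-l-1}\,\Gamma_l\Gamma_{l+1}\cdots\Gamma_s.$$

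*In particular, let $M\ge(C_0\Gamma)^4$. Then on $\Omega$ all records with $\sup_t\Gamma_t\le\Gamma$ satisfy*

$$\sup_{t\ge0}\|\rho_{t|t}-p_{t|t}\|_{L^1}\le C\Big(\Gamma^2M^{-1/2}+\sup_{t\ge0}b_t\Big).\tag{3.13}$$

*Proof.* Apply Lemma 4 with $z_s=v_s$ and $c_s=1$. Then $e_s=r_s/\langle g_sv_s\rangle$, and Lemma 5 gives

$$|\langle e_sg_s\Pi h\rangle|\le C\Gamma_s\varepsilon_s\le CC_0\Lambda_sM^{-1/2}.$$

Take the supremum over $\varphi$ and add (3.10). This proves (3.12). Under the additional conditions $\Lambda_s\le\Gamma^2$, which gives (3.13). ∎

**Note 1.** For a fixed record and time, $b_s\to0$ as $N\to\infty$, and $\Lambda_s$ stays bounded as $M\to\infty$. The Borel–Cantelli lemma therefore gives, almost surely,

$$\lim_{M\to\infty}\limsup_{N\to\infty}\|\rho_{t|t}-p_{t|t}\|_{L^1}=0.$$

It also gives almost sure convergence along any sequence $M(N)\to\infty$, however slowly it grows. For an admissible family, both statements hold uniformly over times and records. Since $\Omega$ does not involve the record, (3.12) remains valid when the likelihoods are chosen using the samples or earlier outputs.

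In the weak topology the errors at different nodes also cancel. The following lemma measures this cancellation for repeated use of the same matrix.

**Lemma 6.** *Let $1\le n\le\log N$, and let $h_0,\dots,h_n$ be deterministic vectors. Then*

$$\Psi_n(h_0,\dots,h_n)=\big\langle h_0\,R(h_1R(\cdots R\,h_n))\big\rangle$$

*satisfies*

$$\mathbb E\,\Psi_n^2\le\frac1N\Big(\frac CM\Big)^n\prod_{l=0}^n\|h_l\|_\infty^2.$$

*Proof.* We may assume $\|h_l\|_\infty\le1$. Write $R_{ik}=M^{-1}\sum_j\zeta_k^{ij}$, where

$$\zeta^{ij}_k=J(u_i,w^{ij})\phi_k(x^{ij})-\bar A_{ik},\qquad|\zeta^{ij}_k|\le C\big(\phi_k(x^{ij})+N^{-1}\big).$$

Expand $\Psi_n^2$ in these centred variables. A term has mean zero if some sample $(i,j)$ occurs in it exactly once. We bound the remaining terms by their absolute values and interpret the resulting sum as a probability.

Run two walkers, one after the other, for $n$ steps each. Each starts at a uniformly chosen node. At node $i$, a walker picks $j\in\{1,\dots,M\}$ uniformly. With probability $1/2$ it then jumps to a uniformly chosen node. Otherwise it moves to $k$ with probability $\phi_k(x^{ij})$, and is killed if $x^{ij}\notin B$. Let $F$ be the event that both walkers survive and no sample is picked exactly once. The expansion gives

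$$\mathbb E\,\Psi_n^2\le C^n\,\mathbb P(F),\tag{3.14}$$

where the probability is over both the samples and the walkers.

Reveal each sample when it is first picked. A node is *known* once it has been visited or hit by a revealed sample. There are $2n+1$ stages, namely the $2n$ steps and the start of the second walker. A *collision* occurs at a stage if a uniformly chosen node was already known, or if a newly revealed sample hits a node already known. At most $Cn$ nodes are ever known. Given the past and the choice of $j$, a collision therefore has probability at most $\delta=Cn/N$. For $N\ge N_0$ we have $\delta\le N^{-1/2}\le e^{-n/2}$.

Suppose a step reveals a sample and has no collision. A surviving walker then arrives at a node never visited before, where its next step must reveal another sample. The same is true of a start without collision. This has two consequences:

- No sample is picked twice before the first collision.
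- Any two revelations at the same node are separated by a collision. Hence, while at most $r$ collisions have occurred, each node has at most $r+1$ revealed samples.

In the second situation, a step picks a previously revealed sample with conditional probability at most $(r+1)/M$.

On $F$, at least $n$ steps pick a previously revealed sample, so the total number $r$ of collisions is at least one. Sum over $r$, over the set of collision stages, and over a set of $n$ such steps. Successive conditioning gives

$$\mathbb P(F)\le2^{4n+1}\sum_{r\ge1}\delta^r\Big(\frac{r+1}M\Big)^n\le\frac{2^{4n+1}\delta}{M^n}\Big(\sum_{r\ge1}(r+1)e^{-(r-1)/2}\Big)^n\le\frac1N\Big(\frac CM\Big)^n.$$

Together with (3.14), this proves the lemma. ∎

For an admissible family $\mathcal G$ and a bounded equicontinuous set $\Phi$ of test functions, define

$$\mathcal E_{M,N}=\sup_{(g_t)\subset\mathcal G}\ \sup_{t\ge0}\ \sup_{\varphi\in\Phi}\ \Big|\int_B\varphi\,(\rho_{t|t}-p_{t|t})\Big|.$$

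The suprema can be restricted to countable dense sets, so $\mathcal E_{M,N}$ is measurable. If $\Phi$ is the unit ball of the bounded Lipschitz functions, the innermost supremum metrizes weak convergence.

**Theorem 3 (Weak convergence with a fixed sample size).** *Assume (A1) and (A2), and let $\mathcal G$ and $\Phi$ be as above.*

*(a) There is a constant $C_*$ such that, for each fixed $M\ge C_*\Gamma^4$,*

$$\lim_{N\to\infty}\mathbb E\,\mathcal E_{M,N}=0.$$

*(b) Suppose in addition that $\mathcal G$, $\Phi$, $p_0$ and the functions $q(x,\cdot)$, $q(\cdot,x)$, $x\in B$, are bounded in $H^\sigma(B)$ for some $\sigma>d/2$. Then there are $M_1$ and $C'$, depending also on $\sigma$ and these bounds, such that*

$$\mathbb E\,\mathcal E_{M,N}\le C'\big((MN)^{-1/2}+b(N)+N^{-2}\big),\qquad M\ge M_1,\ N\ge N_0.$$

*Proof.* In this proof $C'$ may depend on $\mathcal G$ and $\Phi$, and in part (b) on $\sigma$ and the Sobolev bounds. The complement of $\Omega$ contributes at most $C'N^{-2}$ to the expectation.

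On $\Omega$, Lemma 5 gives $\varepsilon_s\le1$ for every $s$, provided $C_*$ is large. Hence

$$\langle g_sv_s\rangle\ge(q_-/2)^n\langle v_{s-n}\rangle,\qquad\langle\alpha_l\rangle\le2\langle v_l\rangle.$$

For $l\ge1$, the vector $\alpha_l/\langle v_l\rangle$ consists of the nodal values of $\int q(x,\cdot)\,\mu(dx)$, where $\mu$ is a positive measure of mass

$$\frac{\langle g_{l-1}v_{l-1}\rangle}{\langle v_l\rangle}\le\frac{\langle\alpha_l\rangle}{q_-\langle v_l\rangle}\le\frac2{q_-}.$$

For $l=0$, it equals $p_0/\langle p_0\rangle$. Iterating the definition of $r_s$ gives

$$r_s=\sum_{n=1}^sR\big(g_{s-1}R(\cdots R(g_{s-n}\alpha_{s-n}))\big),$$

where the $n$th term contains $n$ factors $R$.

Let $\mathcal F=\Phi\cup\{1,p_0\}\cup\{q(x,\cdot),q(\cdot,x):x\in B\}$, and put

$$S_n=\sup\big|\Psi_n(h_0\Pi h,\ h_1,\dots,h_{n-1},\ h_nh')\big|.$$

The supremum is over $h_0,\dots,h_n\in\mathcal G$ and $h,h'\in\mathcal F$. The form inside it is multilinear in these $n+3$ functions. Insert the expansion of $r_s$ into (3.9) and use (3.10). On $\Omega$ we obtain

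$$\mathcal E_{M,N}\le C'b(N)+C'\sum_{n\ge1}(2/q_-)^nS_n.\tag{3.15}$$

By (3.8), on $\Omega$ the multilinear form is bounded by $CM^{-1/2}(CM^{-1/4})^{n-1}$ times the product of the supremum norms of its arguments. For $C_*$ large, it follows that

$$(2/q_-)^nS_n\le C'M^{-1/2}e^{-n}\quad\text{on }\Omega.\tag{3.16}$$

(a) Fix $n$ and $\eta>0$. By the Arzelà–Ascoli theorem, $\mathcal G$ and $\mathcal F$ have finite $\eta$-nets in the supremum norm. On $\Omega$, restricting $S_n$ to these nets changes it by at most a multiple of $\eta$ that is independent of $N$. By Lemma 6, the maximum over the nets tends to zero in mean. Hence $\mathbb E[S_n;\Omega]\to0$. The domination (3.16) allows passage to the limit in (3.15).

(b) Use a bounded extension from $H^\sigma(B)$ to the periodic Sobolev space on a larger cube, and expand in a Fourier series. Every $h\in H^\sigma(B)$ can then be written as

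$$h=\sum_lc_l\chi_l,\qquad\sum_lc_l^2\le C'\|h\|_{H^\sigma}^2.$$

Here the $\chi_l$ are the real trigonometric functions, each divided by its $H^\sigma$ norm. Since $\sigma>d/2$, we have $\sum_l\|\chi_l\|_\infty^2<\infty$.

Expand all $n+3$ arguments in this way and apply the Cauchy–Schwarz inequality to the coefficients. This bounds $S_n^2$ by $(C')^{n+3}$ times the sum of the squares of the form over all $(n+3)$-tuples of the $\chi_l$. Lemma 6 applies to each term and gives

$$\mathbb ES_n^2\le N^{-1}(C'/M)^n,\qquad1\le n\le\log N.$$

For $M\ge M_1$, the terms of (3.15) with $n\le\log N$ therefore have total expectation at most $C'(MN)^{-1/2}$. By (3.16), the remaining terms sum to at most $C'M^{-1/2}N^{-1}$ on $\Omega$. ∎

We finish with the sampling rule of [1]. At time $t$, draw $M$ new independent samples, use them at every node, and form $A_t$ by (2.3). The predicted mass can now collapse, so we add a safeguard. If

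$$\langle A_t(g_tv_t)\rangle<(q_-/2)\langle g_tv_t\rangle,$$

set $v_{t+1}=1$. Otherwise set $v_{t+1}=A_t(g_tv_t)$. The proof below uses a second moment recursion of the kind found in [16].

**Theorem 4 (Common samples, renewed at each step).** *Assume (A1) and (A2), except that the lower bound $J_-$ is not required and $f$ may depend on time, with common bounds $J_+,q_\pm$. Fix a record with $\sup_t\Gamma_t\le\Gamma$. For $M\ge C\Gamma^2$ and $N\ge N_0$, the algorithm just described satisfies*

$$\sup_{t\ge0}\mathbb E\|\rho_{t|t}-p_{t|t}\|_{L^1}\le C\Big(\Gamma^2M^{-1/2}+\sup_{t\ge0}b_t\Big).$$

*Proof.* Identity (2.2) and Lemma 4 do not use $J_-$, and their proofs are unchanged when $q$ depends on time. Put $\eta_t=g_tv_t/\langle g_tv_t\rangle$ and $\omega_t=(A_t-\mathbb EA_t)\eta_t$. The new samples are independent of $\eta_t$. By (2.2) and the inequality $(T\eta_t)^2\le T(\eta_t^2)$,

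$$\mathbb E\|\omega_t\|_2^2\le J_+q_+M^{-1}\,\mathbb E\|\eta_t\|_2^2.$$

With or without a reset, $\|\eta_{t+1}\|_2\le C\Gamma(1+\|\omega_t\|_2)$. Hence

$$\mathbb E\|\eta_{t+1}\|_2^2\le C\Gamma^2\big(1+M^{-1}\mathbb E\|\eta_t\|_2^2\big).$$

Since $\|\eta_0\|_2\le C\Gamma$, the condition on $M$ gives $\sup_t\mathbb E\|\eta_t\|_2^2\le C\Gamma^2$. Thus $\mathbb E\|\omega_t\|_2\le C\Gamma M^{-1/2}$.

Apply Lemma 4 with $z_s=v_s$. If there is no reset, take $c_{t+1}=1$, which gives $\|e_{t+1}\|_1\le2\|\omega_t\|_2/q_-$. A reset implies $\|\omega_t\|_2\ge q_-/2$. In that case $c_{t+1}=0$ gives $\|e_{t+1}\|_1\le1$, so the same bound holds. The result follows from (3.9) and (3.10). ∎

## 4. Examples

The first example shows that the Monte Carlo rates are sharp and that the sampling rule matters. The second applies the theorems to a class of nonlinear models.

**Example 1.** Let $d=1$ and $f(x,w)=x+w$, with $W$ standard normal, $p_0=1$ and $g_t=1$.

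In algorithm (2.3)–(2.4), the entries of $Mv_1$ are independent binomial variables with success probabilities in $[1/3,1/2]$. Also $\langle v_1\rangle\le1$ and

$$\langle v_1\rangle(\rho_{1|1}-\bar\rho_1)=Tr_1-\langle r_1\rangle\bar\rho_1.$$

With $\bar x=\int x\bar\rho_1$, it follows that

$$\|\rho_{1|1}-\bar\rho_1\|_{L^1}\ge\|Tr_1\|_{L^1}-|\langle r_1\rangle|,\qquad\Big|\int x(\rho_{1|1}-\bar\rho_1)\Big|\ge\Big|\int(x-\bar x)Tr_1\Big|.$$

Both $Tr_1(x)$ and $\int(x-\bar x)Tr_1$ are sums of independent centred terms. For the first, the variance has order $M^{-1}$ and the terms are $O(M^{-1})$. For the second, the same holds with $(MN)^{-1}$. Each sum $S$ therefore satisfies $\mathbb ES^4\le C(\mathbb ES^2)^2$, and Hölder's inequality gives $\mathbb E|S|\ge c(\mathbb ES^2)^{1/2}$.

In addition, $\mathbb E|\langle r_1\rangle|\le C(MN)^{-1/2}$ and $\|\bar\rho_1-p_{1|1}\|_{L^1}\le CN^{-2}$. For large $N$ and $M\le N^2$, we conclude that

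$$\mathbb E\|\rho_{1|1}-p_{1|1}\|_{L^1}\ge cM^{-1/2},\qquad\mathbb E\Big|\int x(\rho_{1|1}-p_{1|1})\Big|\ge c(MN)^{-1/2}.$$

Thus the Monte Carlo rates that Theorems 2 and 3 give for an infinite run are already attained after one step.

Now apply the rule of Theorem 4 to this model. Almost surely there are infinitely many steps at which all $M$ samples exceed $1$. At such a step every backward solution lies outside $B$. The prediction vanishes, and the safeguard returns the uniform density.

For $t\ge1$, the exact posterior is a normalized mixture of unit-variance Gaussian densities with centres in $[0,1]$. Its second derivative is at most $-c$ on $[1/4,3/4]$, so it stays a fixed distance from the uniform density. Hence

$$\limsup_{t\to\infty}\|\rho_{t|t}-p_{t|t}\|_{L^1}\ge c'>0\quad\text{almost surely},$$

with $c'$ independent of $M$ and $N$. The supremum in Theorem 4 cannot be moved inside the expectation.

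**Example 2.** Let $f(x,w)=F(x)+w$, where $W$ is a nondegenerate Gaussian vector. Assume that $F$ is a smooth diffeomorphism with $|\det DF|$ bounded above and away from zero. Let $p_0$ be smooth, and let $G_t=G$ be smooth and bounded. For both observation noises below, (A1) and (A2) hold.

Suppose first that $Z_t$ has a fixed Student distribution. All derivatives of positive order of its log-density are bounded. The normalized likelihoods are therefore bounded in every $C^r(B)$, uniformly over all values of $y_t$. For a sufficiently large fixed $M$ and any $\sigma>d/2$, Theorem 3 gives

$$\mathbb E\ \sup_{y_0,y_1,\dots}\ \sup_{t\ge0}\ \sup_{\|\varphi\|_{H^\sigma}\le1}\Big|\int\varphi\,(\rho_{t|t}-p_{t|t})\Big|=O\big(N^{-1/2}+N^{-2/d}\big).$$

There is no restriction on the observations. For $d\le4$ this is the Monte Carlo rate, obtained with $O(N)$ operations per step and $O(N)$ implicit solves in the entire run.

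Suppose instead that $Z_t$ is standard Gaussian. The ratios $\Gamma_t$ need no longer be bounded, but

$$\Gamma_t\le e^{C(1+|Z_t|)},\qquad b_t\le CN^{-2/d}e^{C(1+|Z_t|)}.$$

The exponential factors are independent and have a common finite mean $\bar\Gamma$. Bounding the maximum in $\Lambda_s$ by a sum gives $\mathbb E\Lambda_s\le2\bar\Gamma^2$ when $M\ge(2C_0\bar\Gamma)^4$. For such $M\ge M_0$ and $N\ge N_0$, (3.12) shows that every stored sample set in $\Omega$ satisfies

$$\sup_{t\ge0}\ \mathbb E_Y\|\rho_{t|t}-p_{t|t}\|_{L^1}=O\big(M^{-1/2}+N^{-2/d}\big),$$

where the expectation is over the observations alone.
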